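# Vanishing Contamination Along Separate Subsequences Does Not Ensure Social Learning in Tandem Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tandem of agents who decide between two equally likely hypotheses, each minimizing its own worst-case error over $\epsilon$-contamination classes. The nominal log-likelihood ratio is unbounded in both directions. The contamination values are known, vary between agents, and are bounded by a level at which the classes are disjoint. Ho, Tay, Quek and Chong stated that the error tends to zero if and only if the contamination under each hypothesis tends to zero along some subsequence. We show that this condition is not sufficient, for every such nominal pair and every such positive bound, and we determine exactly the supremum of the limiting errors that it allows. Under a mild regularity assumption on the likelihood ratio, we then give a series test that is necessary and sufficient for two given alternating subsequences to guarantee learning. For Gaussian observations, agents at positions $\lfloor n^p\rfloor$ that are alternately uncontaminated under one hypothesis, and maximally contaminated under the other, guarantee learning if and only if $p<2$. Finally, we show that the original condition is necessary and sufficient when every agent observes its $K\ge2$ most recent predecessors.

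## I. Introduction

This paper asks how much reliable information a tandem of selfish agents needs in order to learn a binary hypothesis. Each agent combines a private observation with its predecessor's decision. Under hypothesis $H_i$, the distribution of the observation of agent $k$ is known only up to a contamination $\epsilon_{i,k}$, and the agent minimizes its own worst-case error probability. This model of robust social learning is due to Ho, Tay, Quek and Chong [1].

Contamination under one hypothesis limits the strength of the evidence that an agent can have for the other. Learning therefore requires
$$\liminf_{k\to\infty}\epsilon_{0,k}=0\quad\text{and}\quad\liminf_{k\to\infty}\epsilon_{1,k}=0. \tag{C}$$
Theorem 5 of [1] states that (C) is also sufficient when the nominal log-likelihood ratio is unbounded, and it expressly allows the two subsequences to differ. The statement is plausible: one subsequence can correct false alarms, the other can correct missed detections, and no agent increases the total error.

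We show that the statement is false. An agent that is nearly indifferent about overruling its predecessor converts one type of error into the other, while hardly changing their sum. A run of such agents can turn almost all the error into missed detections just before the arrival of an agent able to correct false alarms, and a later run can do the reverse. This conversion takes time, so a guarantee of learning depends on the spacing of the two subsequences.

### A. Related Work

Learning in tandems with known distributions goes back to [2]. The reference [3] shows that selfish agents with identically distributed observations learn exactly when the log-likelihood ratio is unbounded in both directions. The reference [4] treats general networks by comparing each agent with one that improves on a single neighbor. We use this improvement principle as well.

Other phenomena in social learning resemble parts of our example. In [5], beliefs and actions in a tandem keep cycling. In our example it is the two error *probabilities* that oscillate, and their sum stays away from zero. Heterogeneous preferences can obstruct learning in sparse networks [6], whereas our agents have identical preferences. A network with loops that stops learning when signals improve is given in [7, Proposition 3.1]. A difference between observing one and two predecessors is found in [8], for designed rules and bounded likelihood ratios. A differential equation of the type in our series test is used in [9] to describe the public belief when all past decisions are observed.

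Least favorable distributions (LFDs) for contamination classes were found in [10], and applied to parallel networks in [11] and to tandems in [1]. We rely on the reduction to LFDs in [1, Theorems 1 and 2], which our counterexample does not affect. We know of no earlier counterexample to, or correction of, [1, Theorem 5]. Theorem numbers refer to the arXiv version of [1].

### B. Our Contributions

We assume equal priors, a nominal log-likelihood ratio unbounded in both directions, and known contamination values at most $\bar\epsilon>0$, where the classes at level $\bar\epsilon$ are disjoint.

1. We determine the supremum of the limiting minimax error over all sequences satisfying (C), and show that it is positive (Theorem 1). It is approached by sequences in which a fraction of agents tending to one have an uncontaminated class. Raising every nonzero contamination value in these sequences to $\bar\epsilon$ restores learning (Proposition 1).

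2. When the log-likelihood ratio has a density vanishing at infinity, we characterize the alternating subsequences that guarantee learning regardless of the remaining agents (Theorem 2). This gives sharp spacing thresholds for Gaussian and polynomial tails (Corollary 1).

3. We prove that (C) is necessary and sufficient when each minimax agent observes its $K$ most recent predecessors, for every fixed $K\ge2$ (Theorem 3). Thus $K=1$ is the only window length for which the criterion fails.

Our examples use carefully tuned contamination values. They limit what can be guaranteed, and do not say that a typical tandem fails to learn.

Section II gives the model, and Section III analyzes a single agent's effect on the errors. Section IV contains the main results, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

The hypotheses $H_0$ and $H_1$ are equally likely. Throughout, $i\in\{0,1\}$ and $j=1-i$. The nominal distributions $P_0^*,P_1^*$ are mutually absolutely continuous. Under $H_i$, the observations $Y_1,Y_2,\dots$ are independent, and $Y_k$ has an unknown distribution in
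$$\mathcal P_{i,k}=\{(1-\epsilon_{i,k})P_i^*+\epsilon_{i,k}R:\ R\ll P_i^*\text{ a probability measure}\}.$$
Write $\epsilon_k=(\epsilon_{0,k},\epsilon_{1,k})$, let $E_i$ denote expectation under $P_i^*$, and define
$$L_i=\frac{dP_j^*}{dP_i^*},\qquad F_i(t)=P_i^*(L_i<t),\qquad G_i(t)=E_i(t-L_i)^+=\int_0^tF_i(s)\,ds .$$
Small values of $L_i$ are evidence for $H_i$. The following assumption is in force throughout.

**Assumption 1.**

(i) $F_i(t)>0$ for all $t>0$ and both $i$.

(ii) The contamination values are known to all agents and lie in $[0,\bar\epsilon]$, where $\bar\epsilon\in(0,1)$ is such that the two classes with contamination $\bar\epsilon$ are disjoint.

Agent $k$ knows its position and chooses $U_k\in\{0,1\}$ from $Y_k$ and $U_{k-1}$. Let $x_{i,k}$ be the supremum of the probability that $U_k\ne i$ under $H_i$, over the uncertainty classes of all agents. Given the earlier rules, agent $k$ minimizes
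$$P_k^{\rm SL}=r_k/2,\qquad r_k=x_{0,k}+x_{1,k}.$$
An agent may copy its predecessor, so $r_k$ decreases to a limit $r_\infty$. We say that *learning occurs* if $r_\infty=0$.

Consider one agent with contamination $\epsilon=(\epsilon_0,\epsilon_1)$. Put $b_i=(1-\epsilon_j)/(1-\epsilon_i)$ and
$$h_i(t;\epsilon)=E_i\max\{(1-\epsilon_i)t,(1-\epsilon_j)L_i\}-1=(1-\epsilon_j)G_i(t/b_i)-\epsilon_j ,$$
and let $g_i=\max\{h_i,0\}$. The function $h_i$ is continuous, strictly increasing in $t\geq0$, and nonincreasing in both contamination values. It also equals $E_i((1-\epsilon_i)t-(1-\epsilon_j)L_i)^+-\epsilon_j$, so
$$G_i((1-\bar\epsilon)t)-\epsilon_j\ \le\ h_i(t;\epsilon)\ \le\ t-\epsilon_j. \tag{1}$$
Let $m_i$ be the zero of $h_i(\cdot\,;\epsilon)$. Disjointness of the classes means that $h_i(1;\epsilon)>0$. Hence
$$\epsilon_j\le m_i<1. \tag{2}$$

For $\delta\in[0,\bar\epsilon]$, define $\mu_i(\delta)\geq0$ and $\mu(\delta)$ by
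$$E_i\max\{\mu_i(\delta),(1-\delta)L_i\}=1,\qquad \mu(\delta)=\min\{\mu_0(\delta),\mu_1(\delta)\}. \tag{3}$$
Then $\mu_i$ is increasing, $\delta\le\mu_i(\delta)<1$, and $m_i=\mu_i(\epsilon_j)/(1-\epsilon_i)$.

In this notation, the LFDs of [10] are
$$dQ_j=\max\{(1-\epsilon_i)m_i,(1-\epsilon_j)L_i\}\,dP_i^* .$$
Their ratio $l_i=dQ_j/dQ_i$ is $b_iL_i$ clipped to $[m_i,1/m_j]$. On $\{l_i\le1\}$ we have $dQ_i=(1-\epsilon_i)\,dP_i^*$. By [10], both error probabilities of any randomized likelihood ratio test between $Q_0$ and $Q_1$ are maximized over the classes at the LFDs.

Let $U_0$ be a fair coin, so that $x_{0,0}=x_{1,0}=1/2$, and set
$$t_{i,k}=\frac{x_{i,k}}{1-x_{j,k}}=\frac{x_{i,k}}{1-r_k+x_{i,k}} .$$
Since $r_k\le1$, we have $x_{i,k}\le t_{i,k}\le r_k$.

The agents use the rule of [1, Eq. (9)]. Agent $k$ changes a received decision $j$ to $i$ if $l_i(Y_k)<t_{i,k-1}$, and keeps it if $l_i(Y_k)>t_{i,k-1}$. Ties favor $H_1$. Under this rule, agent 1 ignores $U_0$. By [1, Theorems 1 and 2], these rules are minimax, and $x_{i,k}$ is attained when every observation follows its LFD.

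## III. Error Dynamics in a Tandem Network

When discussing a single agent, we omit the position. Unprimed quantities $x_i,t_i,r$ describe the decision it receives, and primed quantities describe its own decision. We call $r-r'$ its *gain*. Let $u_i$ be the $Q_i$-probability that it changes a received $j$ to $i$.

**Lemma 1.** The following hold.

(a) $r'=r-\sum_i(1-x_j)\,g_i(t_i;\epsilon)\ \ge\ \min\{r,m_0,m_1\}$.

(b) If $t_i<m_i$, then $u_i=0$. If $t_i>m_i$, then $u_i\ge(1-\epsilon_i)F_i(t_i/b_i)$. In all cases, $u_i\le(1-\epsilon_i)P_i^*(L_i\le t_i/b_i)$.

(c) $x_i'\ge(1-u_i)x_i\ge\kappa x_i$, where $\kappa=\min_iP_i^*(L_i>1/(1-\bar\epsilon))>0$. In particular, every $x_{i,k}$ is positive.

(d) If $t_j<m_j$, then $x_j'\ge x_j$ and $t_i'\le t_i(1-(1-t_i)u_i)$.

*Proof.* For $m_i\le t\le1$,
$$(t-l_i)^+=(t-b_iL_i)^+-(m_i-b_iL_i)^+ .$$
Integrating gives $E_{Q_i}(t-l_i)^+=g_i(t;\epsilon)$. For $t<m_i$, both sides of this last identity vanish. The $Q_j$-probability of changing $j$ to $i$ is therefore $v_i=t_iu_i-g_i(t_i;\epsilon)$, and
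$$x_i'=(1-u_i)x_i+(1-x_i)v_j. \tag{4}$$
Summing over $i$ and using $(1-x_j)t_i=x_i$ gives the identity in (a).

Since $l_i\geq m_i$, we have $g_i(t_i;\epsilon)\le(t_i-m_i)^+$, and so
$$r'\ge\sum_i\min\{x_i,(1-x_j)m_i\}.$$
The right side equals $r$, or has the form $x_j+(1-x_j)m_i\ge m_i$, or is at least $(2-r)\min\{m_0,m_1\}$. This proves (a).

Part (b) follows from the descriptions of $l_i$ and $Q_i$. Part (c) follows from (4), part (b), and $t_i/b_i\le1/(1-\bar\epsilon)$. Assumption 1(i) and mutual absolute continuity give $\kappa>0$.

In (d), we have $u_j=v_j=0$. Thus $x_i'=(1-u_i)x_i$ and $1-x_j'=(1-x_j)(1-v_i)$. As $v_i\le t_iu_i$,
$$t_i'\le t_i\,\frac{1-u_i}{1-t_iu_i}\le t_i(1-(1-t_i)u_i).\qquad\blacksquare$$

The next lemma records what a vanishing subsequence does imply.

**Lemma 2.** For every contamination sequence, $\sum_kg_i(t_{i,k-1};\epsilon_k)<\infty$, and
$$\epsilon_{j,k}\ge G_i((1-\bar\epsilon)x_{i,k-1})-o(1). \tag{5}$$
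Hence $x_{i,k-1}\to0$ along any subsequence on which $\epsilon_{j,k}\to0$. Learning occurs if both contamination values tend to zero along a common subsequence.

*Proof.* Lemma 1(a) and (2) give $r_1<1$. The gains sum to at most one, and $1-x_{j,k}\ge1-r_1$ for $k\geq1$, so the series converges. Its terms tend to zero, and (1) gives (5). The remaining claims follow because $G_i$ is increasing and positive on $(0,\infty)$. $\blacksquare$

We now give the two ingredients of our constructions.

**Lemma 3.** Let $0<\delta\le\bar\epsilon$ and $0<\rho<\mu(\delta)$. There is a finite sequence of agents whose last member has $r_k=\rho$.

*Proof.* Uncontaminated agents learn, by Lemma 2. Let $k$ be the first of them with $r_k\le\rho$, and replace its contamination by $(\theta,\theta)$. By Lemma 1(a), $r_k$ is continuous in $\theta$, and at $\theta=\delta$ it is at least $\min\{r_{k-1},\mu(\delta)\}>\rho$. Some $\theta\in[0,\delta)$ therefore gives $r_k=\rho$. $\blacksquare$

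**Lemma 4.** Let $0<\delta\le\bar\epsilon$, and suppose that the received decision has $r<\mu(\delta)$.

(a) Every agent with $\epsilon_i\ge\delta$ has $t_j<m_j$.

(b) For every $\eta>0$, there is an agent with $\epsilon_i=\delta$ and $\epsilon_j\in(0,\delta)$ whose gain lies in $(0,\eta]$ and for which
$$t_i'\le t_i\Big(1-(1-r)(1-\delta)F_i((1-\delta)t_i)\Big). \tag{6}$$

*Proof.* For (a), note that $t_j\le r<\mu_j(\delta)\le m_j$.

For (b), fix $\epsilon_i=\delta$. The quantity $h_i(t_i;\epsilon)$ is positive at $\epsilon_j=0$. It is negative at $\epsilon_j=\delta$, because then $t_i\le r<m_i$. Choose $\epsilon_j\in(0,\delta)$ so that it lies in $(0,\eta]$. By part (a) and Lemma 1(a), the gain also lies in $(0,\eta]$. Since $t_i>m_i$ and $t_i/b_i\ge(1-\delta)t_i$, parts (b) and (d) of Lemma 1 give (6). $\blacksquare$

We call the agent in Lemma 4(b) an *$i$-transfer*. The contraction in (6) does not depend on $\eta$. The reason is that clipping puts an atom in the distribution of $l_i$, and the agent overrules its predecessor on this entire atom however little it gains by doing so.

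## IV. Asymptotic Social Learning

### A. Separate vanishing subsequences

**Theorem 1.** Suppose that Assumption 1 holds. Then
$$\sup\ \lim_{k\to\infty}P_k^{\rm SL}=\frac{\mu(\bar\epsilon)}2\ \ge\ \frac{\bar\epsilon}2,$$
where the supremum is over contamination sequences satisfying (C), and $\mu$ is defined in (3). The supremum is unchanged if we require that $\epsilon_{0,k}=0$ infinitely often, that $\epsilon_{1,k}=0$ infinitely often, and that $\min\{\epsilon_{0,k},\epsilon_{1,k}\}=0$ on a set of positions of density one.

*Proof.* For the upper bound, fix $i$ and take a subsequence on which $\epsilon_{i,k}\to0$. By Lemma 2, $x_{j,k-1}\to0$ along it, and so $t_{i,k-1}\to r_\infty$. Lemma 2 also gives $g_i(t_{i,k-1};\epsilon_k)\to0$. Since $\epsilon_{j,k}\le\bar\epsilon$, passing to the limit yields
$$E_i\max\{r_\infty,(1-\bar\epsilon)L_i\}\le1 .$$
Thus $r_\infty\le\mu_i(\bar\epsilon)$ for both $i$.

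For the lower bound, fix $0<\rho<\mu(\bar\epsilon)$ and $0<\eta<\rho/2$. We apply Lemmas 3 and 4 with $\delta=\bar\epsilon$. Begin with a finite sequence ending at $r=\rho$. Then, for $n=1,2,\dots$, let $i=n\bmod2$ and append two blocks.

The first block consists of $i$-transfers, with the agent at position $k$ having gain at most $\eta2^{-k}$. It stops as soon as $t_i\le\eta2^{-n}$. Until then, by (6), each agent multiplies $t_i$ by at most
$$1-(1-\rho)(1-\bar\epsilon)F_i((1-\bar\epsilon)\eta2^{-n})<1 .$$
The length of the block is therefore bounded by an integer $M_n\ge1$ that does not depend on the earlier blocks.

The second block consists of $n(M_1+\dots+M_{n+1})$ agents with $\epsilon_i=\bar\epsilon$ and $\epsilon_j=0$. By Lemmas 4(a) and 1(d), $x_j$ does not decrease during this block. The total gain of the block is thus at most the value of $x_i$ at its start, which is at most $\eta2^{-n}$.

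All the gains after the initial sequence sum to at most $2\eta$, so $r_\infty\ge\rho-2\eta$. Each contamination value is zero infinitely often, and the chosen lengths give the second blocks density one. Letting $\rho\uparrow\mu(\bar\epsilon)$ and $\eta\downarrow0$ completes the proof. $\blacksquare$

The sufficiency argument in [1] needs one type of error to stay away from zero along the agents able to correct it. Convergence of $x_{0,k}+x_{1,k}$ to a positive limit does not ensure this. In our example, each summand has lower limit $0$ and upper limit $r_\infty$.

The failure persists even if no contamination actually occurs. For large $n$, the first transfer in stage $n$ receives $t_i\ge r_\infty/2$. It therefore decides $i$ whenever $L_i<(1-\bar\epsilon)r_\infty/2$. This event has a fixed positive probability under $P_j^*$, so the error under the nominal distributions does not tend to zero either.

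The construction needs arbitrarily small positive contamination values.

**Proposition 1.** Suppose that Assumption 1 and (C) hold, and that every nonzero contamination value is at least some $\delta>0$. Then learning occurs.

*Proof.* Suppose that $r_\infty>0$. By Lemma 2, $\liminf x_{0,k}=0$ and $\limsup x_{0,k}=r_\infty$. Fix $0<a<\min\{r_\infty,\kappa\delta(1-r_1)\}$. There are infinitely many $k\geq2$ with $x_{0,k-1}\ge a>x_{0,k}$. Each such agent has $u_0>0$, so (2) and Lemma 1(b),(c) give
$$\epsilon_{1,k}\le m_0\le t_{0,k-1}\le\frac{x_{0,k-1}}{1-r_1}<\frac a{\kappa(1-r_1)}<\delta .$$
Hence $\epsilon_{1,k}=0$ and $x_{0,k-1}\ge a$ hold together infinitely often, contradicting Lemma 2. $\blacksquare$

In particular, the tandem constructed in Theorem 1 learns if all its nonzero contamination values are raised to $\bar\epsilon$. Shrinking the uncertainty classes can therefore destroy learning.

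### B. Spacing of the subsequences

Any two subsequences witnessing (C) can be thinned so that they alternate. Accordingly, a *schedule* consists of positions $0=k_0<k_1<k_2<\cdots$ and pairs $\epsilon^{(n)}\in[0,\bar\epsilon]^2$, $n\geq1$, such that
$$\epsilon^{(n)}_{j_n}\to0,\qquad\liminf_n\epsilon^{(n)}_{i_n}>0,\qquad\text{where } i_n=n\bmod2,\quad j_n=1-i_n .$$
The second requirement only excludes the case of a common subsequence, which Lemma 2 settles. Let $D_n=k_n-k_{n-1}$.

A contamination sequence *follows* the schedule if $\epsilon_{k_n}=\epsilon^{(n)}$ for all sufficiently large $n$. The schedule *guarantees learning* if learning occurs for every sequence in $[0,\bar\epsilon]^2$ that follows it.

**Assumption 2.** For both $i$, $F_i$ is absolutely continuous and $tF_i'(t)\to0$ as $t\downarrow0$.

This holds whenever the nominal log-likelihood ratio has, under each hypothesis, a density vanishing at infinity.

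Let $\sigma_i:[0,\infty)\to(0,1]$ be the inverse of the decreasing function
$$T_i(w)=\int_w^1\frac{ds}{sF_i(s)} .$$
Equivalently, $\sigma_i'=-\sigma_iF_i(\sigma_i)$ and $\sigma_i(0)=1$. Informally, $\sigma_i(D)$ describes how small $D$ transfers can make the threshold $t_i$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. A schedule guarantees learning if and only if
$$S(\lambda):=\sum_{n\ge1}g_{i_n}\!\Big(\lambda\,\sigma_{i_n}(D_n/\lambda);\ \epsilon^{(n)}\Big)=\infty\qquad\text{for every }\lambda>1 .$$

*Proof.* See Appendix A. $\blacksquare$

By (1), the condition holds if $D_n$ is bounded along a subsequence. Section V shows how quickly $D_n$ may grow.

### C. Observing several predecessors

Suppose now that each agent observes its $K$ most recent predecessors, or all of them if there are fewer. It uses any rule, possibly randomized, that minimizes its worst-case error given the earlier rules. We define $x_{i,k}$ and $r_k$ as before. These networks have loops, and we do not assume that the product of the LFDs is least favorable.

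**Theorem 3.** Suppose that Assumption 1 holds, and fix $K\ge2$. Then learning occurs if and only if (C) holds. Moreover, (C) is sufficient in every feedforward network in which each agent $k\ge3$ observes agents $k-1$ and $k-2$.

*Proof.* See Appendix B. $\blacksquare$

A transfer of error requires consecutive agents to disagree. An agent that sees the disagreement can settle it with its own observation and obtain a proportional gain. This rules out the oscillation used in Theorem 1.

## V. Examples

We first illustrate Theorem 1. Let $P_0^*=N(0,1)$, $P_1^*=N(1,1)$ and $\bar\epsilon=0.01$. With $\Phi$ the standard normal distribution function,
$$G_i(c)=c\,\Phi(\ln c+\tfrac12)-\Phi(\ln c-\tfrac12),$$
and $\mu(\bar\epsilon)=0.99c$, where $G_i(c)=1/99$. Since $G_i(0.205)\approx0.00995<1/99$, we have $\mu(\bar\epsilon)>0.202$. Thus the minimax error can remain above $10\%$ although (C) holds and no contamination value exceeds $1\%$.

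For comparison, Lemma 2 gives $\limsup_k t_{i,k}\le\mu_i(\bar\epsilon)/(1-\bar\epsilon)$ for every sequence, whether or not it satisfies (C). When $F_0=F_1$, the limiting error is therefore always at most $\mu(\bar\epsilon)/(1-\bar\epsilon)$. In this case, imposing (C) improves the best possible guarantee by a factor of at most $2/(1-\bar\epsilon)$.

We next evaluate the series test.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold. For $p\ge1$, consider the schedule with $k_n=\lfloor n^p\rfloor$, $\epsilon^{(n)}_{j_n}=0$ and $\epsilon^{(n)}_{i_n}=\bar\epsilon$.

1. If $p\ge2$, it does not guarantee learning.
2. For Gaussian nominal distributions with equal variances and different means, it guarantees learning if and only if $p<2$.
3. If $F_0(t)$ and $F_1(t)$ are $\Theta(t^\gamma)$ as $t\downarrow0$, with $\gamma>0$, it guarantees learning if and only if $p\le1+\gamma/(1+\gamma)$.

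*Proof.* We have $D_n=\Theta(n^{p-1})$. With $i=i_n$, the $n$th term of $S(\lambda)$ is $G_i((1-\bar\epsilon)\lambda\sigma_i(D_n/\lambda))$.

For the first claim, take $\lambda=1/(1-\bar\epsilon)$. Since $D_n\ge n$ and $G_i(t)\le tF_i(t)$, this term is at most $-\sigma_i'(n/\lambda)$. The function $-\sigma_i'$ is nonincreasing and has integral one, so the series converges.

For the second, let $d$ be the difference of the means divided by the standard deviation. Then $\ln F_i(t)\sim-(\ln t)^2/(2d^2)$ as $t\downarrow0$. For $t\le1/2$,
$$\frac{\ln2}{F_i(2t)}\le T_i(t)\le\frac{\ln(1/t)}{F_i(t)},\qquad\frac t2F_i(t/2)\le G_i(t)\le tF_i(t).$$
Hence $\ln G_i(ct)\sim-\ln T_i(t)$ for each fixed $c>0$. The $n$th term is therefore $n^{-(p-1)+o(1)}$, and the series diverges for $p<2$. The first claim covers $p\ge2$.

For the third, $\sigma_i(D)=\Theta(D^{-1/\gamma})$ as $D\to\infty$ and $G_i(t)=\Theta(t^{1+\gamma})$ as $t\downarrow0$. The $n$th term is thus $\Theta(n^{-(p-1)(1+1/\gamma)})$. $\blacksquare$

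## VI. Conclusion

In a tandem with equal priors and an unbounded nominal log-likelihood ratio, contamination that vanishes along separate subsequences guarantees a limiting error of at most $\mu(\bar\epsilon)/2$, and no smaller bound is valid. Under Assumption 2, the series $S(\lambda)$ determines when two alternating subsequences are close enough to force learning. Letting each agent observe a second predecessor removes the spacing requirement.

Theorem 2 prescribes one agent per alternation. It would be of interest to find the corresponding criterion when arbitrary sets of agents are prescribed, and to determine whether the same failure occurs in tandems with richer decisions.

## Appendix: Proofs of Main Results

### A. Proof of Theorem 2

We first compare the discrete recursion with the function $T_i$.

**Lemma A.1.** Under Assumptions 1 and 2, for each fixed $c\in(0,1]$,
$$T_i\big(w(1-cF_i(w))\big)-T_i(w)\to c\qquad\text{as }w\downarrow0 .$$

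*Proof.* Let $w'=w(1-cF_i(w))$. Since $F_i(w)\to0$, we have $\ln(w/w')=(c+o(1))F_i(w)$. By Assumption 2,
$$F_i(w)-F_i(w')\le\ln(w/w')\sup_{s\le w}sF_i'(s)=o(F_i(w)).$$
The claim follows because $T_i(w')-T_i(w)$ lies between $\ln(w/w')/F_i(w)$ and $\ln(w/w')/F_i(w')$. $\blacksquare$

**Sufficiency.** Suppose that a sequence follows the schedule and has $r_\infty>0$. We show that $S(\lambda)<\infty$ for some $\lambda>1$.

If $x_{i,k-1}\le r_\infty/2$, then $x_{j,k-1}\ge r_\infty/2$. By (5) with the indices exchanged, there is a $\delta\in(0,1/2)$ such that, for both $i$ and all large $k$,
$$x_{i,k-1}\le r_\infty/2\quad\Longrightarrow\quad\epsilon_{i,k}\ge2\delta. \tag{7}$$

Fix $i$ and put $w_k=(1-\delta)x_{i,k}/(1-r_\infty)$. We claim that, for large $k$ with $x_{i,k-1}\le r_\infty/2$,
$$w_k\ge w_{k-1}\big(1-(1-2\delta)F_i(w_{k-1})\big). \tag{8}$$
If agent $k$ has $u_i=0$, this follows from Lemma 1(c). Otherwise, $\epsilon_{j,k}\le m_i\le t_{i,k-1}$ by (2) and Lemma 1(b). Together with (7) and $r_{k-1}\to r_\infty$, this gives, for large $k$,
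$$\frac{t_{i,k-1}}{b_i}\le(1-2\delta)\frac{t_{i,k-1}}{1-t_{i,k-1}}=(1-2\delta)\frac{x_{i,k-1}}{1-r_{k-1}}\le w_{k-1}.$$
Since $F_i$ is continuous, Lemma 1(b) yields $u_i\le(1-2\delta)F_i(w_{k-1})$, and Lemma 1(c) proves (8).

By (8) and Lemma A.1, we can fix $w^*\in(0,1)$ so small that, for all large $k$, the inequality $w_{k-1}\le w^*$ implies both $x_{i,k-1}\le r_\infty/2$ and
$$T_i(\min\{w_k,1\})\le T_i(w_{k-1})+1-\delta. \tag{9}$$

Let $n\to\infty$ through the indices with $i_n=i$. Lemma 2 gives $x_{i,k_n-1}\to0$ and $x_{j,k_{n-1}-1}\to0$, and the latter implies $x_{i,k_{n-1}-1}\to r_\infty$. Hence, for large $n$,
$$w_{k_{n-1}-1}>w^*\ge w_{k_n-1}.$$
Let $s$ be the last index before $k_n-1$ with $w_s>w^*$. Then $s\ge k_{n-1}-1$, and $w_{s+1}\ge\kappa w^*$ by Lemma 1(c). Applying (9) to the remaining steps gives
$$T_i(w_{k_n-1})\le T_i(\kappa w^*)+(1-\delta)D_n. \tag{10}$$
The left side tends to infinity, so $D_n\to\infty$.

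Choose $1<\lambda<1/(1-\delta)$. By (10), $w_{k_n-1}\ge\sigma_i(D_n/\lambda)$ for large $n$. Furthermore,
$$\frac{t_{i,k_n-1}}{w_{k_n-1}}=\frac{1-r_\infty}{(1-\delta)(1-r_{k_n-1}+x_{i,k_n-1})}\to\frac1{1-\delta}>\lambda .$$
Thus $t_{i,k_n-1}\ge\lambda\sigma_i(D_n/\lambda)$ eventually. The same $\lambda$ works for both $i$, so the summability in Lemma 2 gives $S(\lambda)<\infty$.

**Necessity.** Suppose that $S(\lambda)<\infty$ for some $\lambda>1$. The terms tend to zero and $\epsilon^{(n)}_{j_n}\to0$, so (1) gives $\sigma_{i_n}(D_n/\lambda)\to0$. Hence $D_n\to\infty$.

Choose $\delta>0$ with $\delta<\liminf_n\epsilon^{(n)}_{i_n}$ and $\lambda(1-\delta)^3>1$. By Lemma A.1, there is a $\rho\in(0,\delta)$ such that, for both $i$ and all $0<w\le\rho$,
$$T_i\big(w(1-(1-\delta)^2F_i(w))\big)\ge T_i(w)+(1-\delta)^3. \tag{11}$$
Since $\rho<\delta\le\mu(\delta)$, Lemma 3 provides an initial sequence ending at $r=\rho$.

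Choose $N$ so large that $k_N$ exceeds the length of this sequence, the terms of $S(\lambda)$ with $n>N$ sum to at most $\rho/4$, and
$$\epsilon^{(n)}_{i_n}\ge\delta,\qquad(1-\delta)^3(D_n-1)\ge D_n/\lambda\qquad\text{for all }n>N .$$
Fill the remaining positions up to $k_N$ with agents of contamination $(\delta,\delta)$. By Lemmas 4(a) and 1(b), they copy their predecessors.

For each $n>N$, let $i=i_n$. At every position $k_{n-1}<k<k_n$, place an $i$-transfer with parameter $\delta$ and gain at most $\rho2^{-k-2}$. At position $k_n$, place the prescribed agent.

During these transfers, $r\le\rho<\delta$. By (6), the quantity $w=(1-\delta)t_i\le\rho$ satisfies
$$w'\le w\big(1-(1-\delta)^2F_i(w)\big).$$
By (11), after the $D_n-1$ transfers we have $T_i(w)\ge(1-\delta)^3(D_n-1)\ge D_n/\lambda$. Therefore
$$t_{i,k_n-1}\le\frac{\sigma_i(D_n/\lambda)}{1-\delta}\le\lambda\sigma_i(D_n/\lambda).$$

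Agent $k_n$ has $t_j<m_j$ by Lemma 4(a). By Lemma 1(a), its gain is thus at most the $n$th term of $S(\lambda)$. The transfers gain at most $\rho/4$ in total, as do the prescribed agents with $n>N$. Hence $r_\infty\ge\rho/2$, although the sequence follows the schedule. $\blacksquare$

### B. Proof of Theorem 3

We begin with an observation about minimax rules. Fix the rules of the predecessors of agent $k$. For a rule $\phi$ of agent $k$, let $J(\phi)$ be the worst-case sum of its two errors when $Y_k$ follows its LFDs and only the earlier distributions vary. This is at most the unrestricted worst-case sum.

For each vector of received decisions, $\phi$ is a test based on $Y_k$. By the Neyman–Pearson lemma, we can replace each of these tests by a randomized likelihood ratio test between the LFDs without increasing $J$. For the resulting rule, $J$ equals the unrestricted worst-case sum, by [10].

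The two objectives therefore have the same infimum, and *every minimax rule minimizes $J$*. The infimum is attained, because $J$ is a continuous function of the error pairs of finitely many tests, and the set of achievable error pairs is compact.

**Sufficiency.** The classes with contamination $\bar\epsilon$ are disjoint and contain the classes of every agent. A randomized likelihood ratio test between their LFDs, with the two errors equalized, thus has both errors at most $1/2-c$ over all these classes, for some $c\in(0,1/2]$.

Agent $k+1$ could follow $U_{k-1}$ and $U_k$ when they agree, and use this test otherwise. Fix the observation distributions under $H_i$, and let $A$ and $B$ be the error probabilities of agents $k-1$ and $k$. The error of this rule is at most
$$\frac{A+B}2-c\Pr(U_{k-1}\ne U_k)\le\frac{A+B}2-c|A-B| .$$
The right side is nondecreasing in both $A$ and $B$, so we may replace them by $x_{i,k-1}$ and $x_{i,k}$. Summing over $i$ gives
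$$c\sum_i|x_{i,k}-x_{i,k-1}|\le\frac{r_{k-1}+r_k}2-r_{k+1}.$$
The right side telescopes when summed over $k$. Hence each $x_{i,k}$ converges to a limit $x_{i,\infty}$.

Suppose that $x_{i,\infty}>0$, and let $s=(1-\bar\epsilon)x_{i,\infty}/2$. Agent $k$ could decide $i$ when $L_i<s$ and copy $U_{k-1}$ otherwise. Its worst-case errors under $H_i$ and $H_j$ would then be at most
$$x_{i,k-1}\big(1-(1-\bar\epsilon)F_i(s)\big)\qquad\text{and}\qquad x_{j,k-1}+sF_i(s)+\epsilon_{j,k},$$
respectively. Consequently,
$$r_{k-1}-r_k\ge\big((1-\bar\epsilon)x_{i,k-1}-s\big)F_i(s)-\epsilon_{j,k}.$$
By (C), the right side tends to $sF_i(s)>0$ along a subsequence. This contradicts the convergence of $r_k$. The argument used only that each agent observes its two immediate predecessors.

**Necessity.** Suppose that $r_k\to0$, but that for some $j$ and $\delta>0$ we have $\epsilon_{j,k}\ge\delta$ for all large $k$. By (2), these agents have $l_i\ge\delta$.

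Let $\psi(y)$ be the probability that agent $k$ decides $i$ when $Y_k=y$ and all $K$ received decisions equal $j$. Consider replacing $\psi$ by zero, with $Y_k$ following its LFDs. Whatever the earlier distributions are, the error under $H_i$ rises by at most $r_{k-1}E_{Q_i}\psi$. By the union bound and the monotonicity of $r_k$, the error under $H_j$ falls, for large $k$, by at least
$$(1-Kr_{k-K})E_{Q_j}\psi\ge\delta(1-Kr_{k-K})E_{Q_i}\psi .$$
For large $k$, this change strictly decreases $J$ unless $\psi=0$ almost everywhere. Since minimax rules minimize $J$, any sufficiently late run of $K$ decisions equal to $j$ continues forever, almost surely.

Because $r_k\to0$, such a run has positive probability at a fixed late position under the LFDs for $H_j$. The two products of finitely many LFDs are mutually absolutely continuous, so it also has positive probability under the LFDs for $H_i$. Then $x_{i,k}$ stays bounded away from zero, a contradiction. $\blacksquare$

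## References

[1] J. Ho, W. P. Tay, T. Q. S. Quek, and E. K. P. Chong, "Robust decentralized detection and social learning in tandem networks," arXiv:1501.05847, 2015.

[2] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, 1969.

[3] J. D. Papastavrou and M. Athans, "Distributed detection by a large team of sensors in tandem," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 28, 1992.

[4] D. Acemoglu, M. A. Dahleh, I. Lobel, and A. Ozdaglar, "Bayesian learning in social networks," *Rev. Econ. Stud.*, vol. 78, 2011.

[5] B. Çelen and S. Kariv, "Observational learning under imperfect information," *Games Econ. Behav.*, vol. 47, 2004.

[6] I. Lobel and E. Sadler, "Preferences, homophily, and social learning," *Oper. Res.*, vol. 64, 2016.

[7] W. Guo, E. Xiong, and J. Gao, "Robust sequential learning in random order networks," in *Proc. AAMAS*, 2026, arXiv:2602.08953.

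[8] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "On learning with finite memory," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] W. Hann-Caruthers, V. V. Martynov, and O. Tamuz, "The speed of sequential asymptotic learning," *J. Econ. Theory*, vol. 173, 2018.

[10] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[11] V. V. Veeravalli, T. Başar, and H. V. Poor, "Minimax robust decentralized detection," *IEEE Trans. Inf. Theory*, vol. 40, 1994.
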